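\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\st}{\leq_{st}}

\begin{document}

\title{The best place for an unreliable server in a line of exponential queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an initially empty line of exponential servers with unlimited buffers and no feedback. One server is unreliable: it alternates, in a stationary way, between exponential working periods and general repair periods. We prove that putting this server last stochastically minimises the departure time of each customer and the population at each time. This holds for any number of servers, any rates, and any arrival process independent of the servers. For the departure times we find all cases of equality. With two unreliable servers and a single batch of customers, it is optimal to put them at the two ends of the line. The last position is also optimal for one server with a log-convex service density among exponential ones.
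\end{abstract}

\section{Introduction}

This paper is about the order in which reliable and unreliable servers should be visited. Lorek \cite{Lor} studies two systems with breakdowns. His Model 1 is the $M/M/1$ queue of White and Christie \cite{WC}, whose server switches between $Up$ and $Down$ while customers keep arriving. His Model 2, without feedback, is a tandem in which a reliable exponential server feeds the unreliable one. We ask what happens if the two are exchanged and, more generally, where an unreliable server belongs in a longer line.

Without breakdowns the order is irrelevant. By Weber's theorem \cite{Web}, permuting exponential servers does not change the law of the departure process, whatever the input. Friedman \cite{Fri} proved the same for constant service times. With breakdowns the symmetry is lost, and the queues behind the unreliable server no longer have Poisson input. For two nodes the stationary tails can be studied by the methods of Miyazawa \cite{Miy} and of Ozawa and Kobayashi \cite{OK}, but tail asymptotics do not order distributions.

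Few exact results are known on the best order of queues with unlimited buffers. The closest to ours is due to Tembe and Wolff \cite{TW}. They found the stochastically optimal order when the service time distributions do not overlap, and for two servers one of which has constant service times. Neither case contains two exponential-type servers. For general distributions Whitt \cite{Whi} derived heuristic rules, which favour placing more variable servers later. Greenberg and Wolff \cite{GW} analysed light traffic and showed that such rules can fail. For finite buffers, where blocking makes the order matter even for exponential servers, see Ding and Greenberg \cite{DG}. We know of no earlier result that settles the order of the two servers of Model 2, even for Poisson input.

We show that the last position is always optimal for the unreliable server (Proposition \ref{prop:main}). There is no condition on the rates, on the length of the line or on the law of the input. The repair times may have any distribution with finite mean. The working periods must be exponential and the $Up$/$Down$ process stationary. We do not treat feedback.

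The proof compares the output of an unreliable source sent through reliable servers with the output of the same servers sent through the unreliable one. These two sequences have the same marginals, and we show that the first is more positively dependent (Proposition \ref{prop:sm}). We pass from one to the other one customer at a time. At each step an exact identity cancels everything except the effect of a single repair, and that effect has a sign.

Section 2 contains the systems and the results, and Section 3 the proofs.

\section{Lines with an unreliable server and results}

\subsection{Description of systems}

A \emph{line} is a finite sequence of independent single-server FCFS stations with unlimited waiting room. It is empty before time 0. Customers arrive at times $0\leq A_1\leq A_2\leq\ldots$, finitely many in each bounded interval, and visit every station in turn. The arrival times have an arbitrary joint law and are independent of the servers.

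A \emph{reliable} server has i.i.d.\ exponential service times. An \emph{unreliable} server completes services at rate $\mu>0$ while it is $Up$ and does no work while it is $Down$. Customers join its queue in either status. Its $Up$ periods are exponential with rate $\alpha>0$. Its $Down$ periods are distributed as a random variable $R>0$ with $\EE R<\infty$. These periods form a stationary alternating renewal process, which runs whether or not customers are present. For $R$ exponential with rate $\beta$ this is the server of \cite{Lor}.

Take $m\geq1$ reliable servers with rates $\nu_1,\ldots,\nu_m>0$, and put one unreliable server behind the first $r$ of them, $0\leq r\leq m$. Let $D_n^{(r)}$ be the time at which customer $n$ leaves this line, and let $N^{(r)}(t)$ be the number of customers in it at time $t$. We write $\st$ for the usual stochastic order.

\subsection{Results for arbitrary arrivals}

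\begin{prop}\label{prop:main}
For all $0\leq r<m$, $n\geq 1$ and $t\geq0$,
$$D_n^{(m)}\st D_n^{(r)},\qquad N^{(m)}(t)\st N^{(r)}(t).$$
The variables $D_n^{(m)}$ and $D_n^{(r)}$ have the same law if and only if either $n=1$, or $r=0$ and $A_1=A_n$ almost surely.
\end{prop}

By Weber's theorem the left-hand sides do not depend on the order of $\nu_1,\ldots,\nu_m$. So they are minimal over all $(m+1)!$ arrangements.

\medskip\noindent
{\bf Remark: No monotonicity in the position.}
Suppose that $n\geq2$ customers arrive together. Then the first and the last position give the same law of $D_n$, and every interior position is strictly worse. Moving the unreliable server one step downstream can therefore do harm. In particular, the result for long lines does not follow from the case $m=1$ by exchanging neighbours.

\medskip
In equilibrium we obtain an explicit lower bound for all arrangements.

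\begin{corr}\label{cor:stat}
Let the arrivals be Poisson with rate $\lambda$, let $R$ be exponential with rate $\beta$, and assume $\lambda<\min\{\nu_1,\ldots,\nu_m,\mu\beta/(\alpha+\beta)\}$. Then the stationary population $N^{(r)}$ satisfies
$$X_0+X_1+\cdots+X_m\st N^{(r)},$$
with equality in law for $r=m$. Here the $X_a$ are independent, $X_0$ is the stationary queue length of Model 1, and $\PP(X_a\geq k)=(\lambda/\nu_a)^k$ for $a\geq1$.
\end{corr}

\noindent
{\bf Remark: The price of the wrong order.}
The ratio $\EE N^{(0)}/\EE N^{(m)}$ is unbounded already for $m=1$. Take $\lambda=1$, $\mu=2$, $\nu_1=1+\varepsilon$, $\beta=\varepsilon^2$ and $\alpha=\varepsilon^3$. The balance equations of Model 1 give
$$\EE X_0=\frac{\lambda+\lambda\mu\alpha/(\alpha+\beta)^2}{\mu\beta/(\alpha+\beta)-\lambda},$$
so $\EE N^{(1)}\sim3/\varepsilon$ as $\varepsilon\to0$. Now put the unreliable server first and condition on its status process. Suppose it has been $Up$ for a time $u$, after a repair of length $R$. Customers who arrived during the last $R+u$ time units can have left only during the last $u$. The conditional mean population is thus at least $(\lambda(R+u)-\nu_1u)^+=(R-\varepsilon u)^+$. The server is $Up$ with probability $1/(1+\varepsilon)$, and then $R$ and $\varepsilon u$ are independent exponentials with mean $\varepsilon^{-2}$. Hence $\EE N^{(0)}\geq 1/(2\varepsilon^2(1+\varepsilon))$.

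\medskip
Our proof also confirms Whitt's rule for a class of lines without breakdowns.

\begin{corr}\label{cor:logconvex}
Replace the unreliable server by an ordinary server whose i.i.d.\ service times have a positive log-convex density on $(0,\infty)$. Then both inequalities of Proposition \ref{prop:main} remain true.
\end{corr}

This covers all mixtures of exponential laws, as well as gamma and Weibull laws with shape at most 1.

\subsection{Results for saturated lines}

The \emph{completion time} of a customer at the unreliable server (Gaver \cite{Gav}) runs from the start of service to the departure. It is an exponential time with rate $\mu$ plus the repairs that interrupt it. Its transform is
\begin{equation}\label{eq:completion}
\varphi(s)=\frac{\mu}{\mu+s+\alpha(1-\EE e^{-sR})}.
\end{equation}
Let $y_1,y_2,\ldots$ be independent completion times, and put $Y_j=y_1+\cdots+y_j$, $Y_0=0$. Consider the $m$ reliable servers on their own. Let $U_j$ be the $j$th departure time when their input is $Y_1,Y_2,\ldots$. Let $H_j$ be the $j$th departure time when all customers are present at time 0, and put
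$$W_0=0,\qquad W_j=\max\{W_{j-1},H_j\}+y_j .$$
Thus $U$ and $W$ are the outputs of a saturated line in which the service times $y_j$ come first and last, respectively.

\begin{prop}\label{prop:sm}
Let $\Psi:\RR^n\to\RR$ be Lipschitz and supermodular, that is, $\Psi(s\vee s')+\Psi(s\wedge s')\geq\Psi(s)+\Psi(s')$. Then
$$\EE\Psi(W_1,\ldots,W_n)\leq\EE\Psi(U_1,\ldots,U_n).$$
The inequality is strict for $\Psi(s)=-\max_j(\tau_j+s_j)$ whenever $\tau_1\geq\cdots\geq\tau_n$ and $\tau_1>\tau_n$.
\end{prop}

For a saturated line we can also place two unreliable servers.

\begin{corr}\label{cor:bowl}
Consider a line of $m$ reliable and two unreliable servers, the latter with possibly different parameters. Let $n$ customers arrive at time 0. The time needed to clear the line is stochastically smallest when the unreliable servers are first and last.
\end{corr}

\section{Proofs}

\subsection{Paths and completion times}

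Let $x_{a,j}$ be the service time of customer $j$ at the $a$th reliable server. A \emph{path} in this array increases one of the two indices by 1 at each step. Its weight is the sum of the entries it visits. For $i\leq j$ let $H(i,j)$ be the largest weight of a path from $(1,i)$ to $(m,j)$. Then $H_j=H(1,j)$.

Suppose that $k$ customers reach the reliable servers at times $p_1\leq\cdots\leq p_k$, which may now be negative. Iterating the FCFS recursion gives the standard formula for their departure times:
\begin{equation}\label{eq:path}
T_j(p)=\max_{i\leq j}\,\{p_i+H(i,j)\}.
\end{equation}
We write $T(p)$ for the vector of these times and $T_{\leq j}(p)$ for its first $j$ coordinates. The smallest maximiser in (\ref{eq:path}) is the \emph{root} $\rho_j(p)$ of customer $j$. For fixed $p$ the maximiser is almost surely unique. If $m=1$, the root is the customer who opened the busy period in which $j$ is served. In general it is found by applying this rule at servers $m,m-1,\ldots,1$ in turn.

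The next lemma describes a completion time cut at a marked point. The mark falls either in working time or inside a repair.

\begin{lem}\label{lem:split}
Let $y,y',y''$ be completion times and $R$ a repair time, all independent. For bounded Borel $F$,
$$\EE\int_0^{y}F(u,y-u)\,du=\frac1\mu\,\EE F(y',y'')+\frac\alpha\mu\,\EE\int_0^R F(y'+g,\,R-g+y'')\,dg .$$
\end{lem}

\begin{proof}
Both sides define finite measures, so it suffices to take $F(u,v)=e^{-su-s'v}$ with $s,s'>0$, $s\neq s'$. The left side is then $(\varphi(s')-\varphi(s))/(s-s')$. By (\ref{eq:completion}) this equals
$$\varphi(s)\varphi(s')\left(\frac1\mu+\frac\alpha\mu\cdot\frac{\EE e^{-s'R}-\EE e^{-sR}}{s-s'}\right),$$
which is the right side.
\end{proof}

\subsection{The RSK correspondence}

We need some known facts about the Robinson--Schensted--Knuth correspondence for a nonnegative real $m\times K$ array $x$. For $a\leq m$ and $j\leq K$ define a vector $\kappa^{a,j}$ with $\min\{a,j\}$ coordinates as follows. The sum of its first $l$ coordinates is the largest total weight of $l$ disjoint paths from $(1,1),\ldots,(1,l)$ to $(a,j-l+1),\ldots,(a,j)$. We pad these vectors with zeros, and set $\kappa^{0,j}=\kappa^{a,0}=0$. Write $|\kappa|$ for the sum of the coordinates, and $\kappa'\prec\kappa$ if $\kappa_1\geq\kappa'_1\geq\kappa_2\geq\kappa'_2\geq\cdots$. Put
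$$\kappa=\kappa^{m,K},\qquad \mathcal P=(\kappa^{a,K})_{1\leq a<m},\qquad \mathcal Q=(\kappa^{m,j})_{1\leq j<K}.$$

\begin{prop}\label{prop:rsk}
\begin{itemize}
\item[(i)] The map $x\mapsto(\kappa,\mathcal P,\mathcal Q)$ is a volume-preserving bijection onto the set of triples with
$$\kappa^{1,K}\prec\cdots\prec\kappa^{m,K}=\kappa,\qquad \kappa^{m,1}\prec\cdots\prec\kappa^{m,K}=\kappa .$$
The sum of row $a$ of $x$ is $|\kappa^{a,K}|-|\kappa^{a-1,K}|$.
\item[(ii)] The numbers $H(i,j)$, $i\leq j\leq K$, are unchanged if $x$ is replaced by the array $\tilde x_{a,j}=\kappa^{m,j}_{m+1-a}-\kappa^{m,j-1}_{m+1-a}$.
\end{itemize}
\end{prop}

For (i) see O'Connell, Sepp\"al\"ainen and Zygouras \cite[Section 8]{OSZ}. Part (ii) goes back to Noumi and Yamada \cite{NY}; see Dauvergne, Nica and Vir\'ag \cite[Theorem 1.1(i) and Section 8]{DNV}. We use these facts only through the following lemma.

\begin{lem}\label{lem:complete}
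Let $f$ be a bounded Borel function of $(H(i,j))_{i\leq j\leq K}$. Suppose that $\EE f=0$ for every $m\geq1$ and all rates $\nu_1,\ldots,\nu_m>0$. Then
$$\EE\,[f\cdot G(H_K,\ldots,H_n)]=0$$
for every $n\geq K$ and every bounded Borel $G$.
\end{lem}

\begin{proof}
By (ii), $f$ is a function of $(\kappa,\mathcal Q)$. Put $f_m(\kappa)=\int f\,d\mathcal Q$, integrating over all $\mathcal Q$ compatible with $\kappa$. This function grows at most polynomially. By (i), the density of $(\kappa,\mathcal P,\mathcal Q)$ is a constant times
$$w(\kappa,\mathcal P)=\exp\Big(-\sum_a\nu_a\big(|\kappa^{a,K}|-|\kappa^{a-1,K}|\big)\Big),$$
and for fixed $\kappa$ the pair $(\mathcal P,\mathcal Q)$ ranges over a product set.

The largest weight of a path from $(1,1)$ to $(a,K)$ is $\kappa_1^{a,K}$. Hence $(H_K,\ldots,H_n)$ is a function of $(\kappa,\mathcal P)$ and of the columns after the $K$th, which are independent of the first $K$. Integrating over $\mathcal Q$ first, we see that it suffices to prove $f_m=0$ almost everywhere.

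Let $m\leq K$. For distinct rates, integrating out the rows of $\mathcal P$ one by one gives the classical formula
$$\int w\,d\mathcal P=\frac{\det(e^{-\nu_a\kappa_l})_{a,l\leq m}}{\prod_{a<a'}(\nu_{a'}-\nu_a)} .$$
So $\EE f=0$ says that the antisymmetric extension of $f_m$ to $(0,\infty)^m$ has Laplace transform 0 at $\nu$. This holds on an open set of $\nu$, and therefore $f_m=0$ almost everywhere.

Let $m>K$. The range of $(\kappa,\mathcal Q)$ is the same as for $m=K$. The array $\tilde x$ differs from the one for $m=K$ only by $m-K$ initial rows of zeros. These do not affect any $H(i,j)$, since all entries are nonnegative. Thus $f_m=f_K=0$ almost everywhere.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sm}}

\subsubsection{Inserting a customer}

Fix $p_1<\cdots<p_k$. For a real $q$ different from all $p_i$, let $p^q$ be the increasing arrangement of $p_1,\ldots,p_k,q$, and let $\iota(q)$ be the position of $q$ in it. Let $T^{[j]}$ denote the vector $T$ with its $j$th coordinate deleted.

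The next lemma trades an extra point in the output for an extra point in the input. It is in the spirit of the proofs of Weber's theorem that transfer unused services (see Martin and Prabhakar \cite{MP}), and of the integration by parts of Gu and Quastel \cite{GQ}.

\begin{lem}\label{lem:insert}
For every Borel $F\geq0$,
$$\EE\int_\RR F(T(p),t)\,dt=\EE\int_\RR\sum_{j=1}^{k+1}\ind\{\rho_j(p^q)=\iota(q)\}\,F\big(T^{[j]}(p^q),T_j(p^q)\big)\,dq .$$
\end{lem}

\begin{proof}
First let $m=1$, with rate $\nu$. For an increasing vector $d\in\RR^k$ put
$$\ell(u)=\#\{i:p_i\leq u\}-\#\{i:d_i\leq u\},$$
and let $B$ be the Lebesgue measure of $\{\ell>0\}$. The map from service times to departure times has Jacobian 1, and the service times add up to the busy time. So $T(p)$ has density $\nu^ke^{-\nu B}\,\ind\{\ell\geq0\}$ at $d$.

On the right side use the variables $d=T^{[j]}(p^q)$ and $t=T_j(p^q)$. Summing over $j$ lets $t$ take any position relative to $d$. The root condition forces $q<t$, and the queue length is then $\ell+\ind_{[q,t)}$. It must be nonnegative, equal to 1 at $q$, and positive on $[q,t)$. These requirements say exactly that $\ell\geq0$ and $\ell(q)=0$. The busy time is $B+\int_q^t\ind\{\ell(u)=0\}\,du$. The density of $(d,t)$ on the right side is therefore
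$$\nu^ke^{-\nu B}\,\ind\{\ell\geq0\}\int_{-\infty}^t\nu\,\ind\{\ell(q)=0\}\exp\Big(-\nu\int_q^t\ind\{\ell(u)=0\}\,du\Big)\,dq .$$
The integral over $q$ equals 1, because $\ell$ vanishes near $-\infty$. This proves the case $m=1$.

For $m>1$, condition on the input to server $m$ and apply the case $m=1$. This replaces the extra point in the output of server $m$ by an extra point in the output of server $m-1$. Now apply the induction hypothesis to the first $m-1$ servers. Roots are traced back one server at a time, so the two root conditions combine into the stated one.
\end{proof}

We need the case where the extra output point is the last one, jointly with the saturated departure times. Fix $n>k$ and put
\begin{equation}\label{eq:bch}
b=\max\{T_k(p),H_{k+1}\},\quad c=\max_{i\leq k}\{p_i+H(i,k+1)\},\quad h=H(k+1,k+1).
\end{equation}
Note that $c\geq p_k+h$, and that $c\geq b$ if $p_1>0$. Let $\eta=(H_{k+1},\ldots,H_n)$.

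\begin{lem}\label{lem:key}
If $0<p_1<\cdots<p_k$, then for every bounded Borel $F$,
$$\EE\int_b^cF(T(p),t,\eta)\,dt=\EE\int_0^{p_k}\ind\{\rho_{k+1}(p^q)=\iota(q)\}\,F(T(p^q),\eta)\,dq .$$
\end{lem}

\begin{proof}
We may assume that $F(s,t,\eta)$ vanishes for $t$ outside a bounded interval; the general case follows by dominated convergence. We first show that
\begin{equation}\label{eq:wholeline}
\EE\int_{T_k(p)}^\infty F(T(p),t,\eta)\,dt=\EE\int_\RR\ind\{\rho_{k+1}(p^q)=\iota(q)\}\,F(T(p^q),\eta)\,dq .
\end{equation}
Both inner integrals are bounded by constants. For the second one this is because, on the root event,
\begin{equation}\label{eq:onroot}
T_{k+1}(p^q)=q+H(\iota(q),k+1).
\end{equation}

If $F$ does not depend on $\eta$, then (\ref{eq:wholeline}) is Lemma \ref{lem:insert} applied to $F(s,t)\ind\{t>s_k\}$, for which only the term $j=k+1$ survives. For such $F$ the difference of the two inner integrals is a bounded function of $(H(i,j))_{i\leq j\leq k+1}$. It has mean 0 for all $m$ and all rates. Lemma \ref{lem:complete} now gives (\ref{eq:wholeline}) for products $F(s,t)G(\eta)$, and the monotone class theorem gives it in general.

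Next multiply $F$ by $\ind\{t>H_{k+1}\}$. On the left of (\ref{eq:wholeline}) this restricts $t$ to $(b,\infty)$. On the right it restricts $q$ to $(0,\infty)$. Indeed, if $q<0$ then $\iota(q)=1$, and (\ref{eq:onroot}) gives $T_{k+1}(p^q)<H_{k+1}$. If $q>0$ then all input times are positive, and $T_{k+1}(p^q)>H_{k+1}$.

Finally consider $q>p_k$. The root condition then means $q+h>c$, and in that case $T(p^q)=(T(p),q+h)$. Since $c\geq p_k+h$, these $q$ contribute $\EE\int_c^\infty F(T(p),t,\eta)\,dt$. Subtracting this from both sides proves the lemma.
\end{proof}

\subsubsection{Changing the order for one customer}

We interpolate as in Lindeberg's replacement method. For $1\leq k\leq n$ define $Z^{k}\in\RR^n$ by
$$Z^k_j=U_j\quad(j\leq k),\qquad Z^k_j=\max\{Z^k_{j-1},H_j\}+y_j\quad(j>k),$$
with $U$ and $H$ computed from the same array $x$. Then $Z^n=U$. Also $Z^1=W$, because $U_1=y_1+H_1$. It suffices to show that
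$$\Delta_k=\EE\Psi(Z^{k+1})-\EE\Psi(Z^k)\geq0\qquad\text{for }1\leq k<n .$$

Fix $k$. For $s\in\RR^k$ and $t\in\RR$ let
$$\psi(s,t)=\Psi(s,\zeta_{k+1},\ldots,\zeta_n),\qquad \zeta_{k+1}=t,\quad \zeta_j=\max\{\zeta_{j-1},H_j\}+y_j .$$
This random function depends only on the $H_j$ and $y_j$ with $j>k+1$. It is Lipschitz in $t$, with a deterministic constant. Let $\psi'(s,t)$ be its upper right derivative in $t$. Each $\zeta_j$ is nondecreasing in $t$ and $\Psi$ is supermodular, so
\begin{equation}\label{eq:mono}
\psi'(s,t)\ \text{is nondecreasing in each coordinate of } s .
\end{equation}

Write $S=(U_1,\ldots,U_k)$, and take $p=(Y_1,\ldots,Y_k)$ in (\ref{eq:bch}). Then
$$\Psi(Z^k)=\psi(S,b+y_{k+1}),\qquad \Psi(Z^{k+1})=\psi\big(S,\max\{c,Y_{k+1}+h\}\big).$$
Comparing each of these with $\psi(S,c+y_{k+1})$, we get $\Delta_k=I_1-I_2$, where
\begin{align*}
I_1&=\EE\int_b^c\psi'(S,t+y_{k+1})\,dt,\\
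I_2&=\EE\int_0^{y_{k+1}}\ind\{Y_k+u+h<c\}\,\psi'(S,c+y_{k+1}-u)\,du .
\end{align*}

From now on let $Y=(Y_1,\ldots,Y_{k+1})$. Let $z$ be a further completion time and $R$ a repair time, independent of each other and of everything else. For $1\leq i\leq k$ and $0\leq g\leq R$ put
$$p^{i,g}=(Y_1,\ldots,Y_{i-1},\ Y_i+g,\ Y_{i+1}+R,\ldots,Y_{k+1}+R),\qquad t^{i,g}=T_{k+1}(p^{i,g}).$$

To evaluate $I_1$, condition on the $y_j$ and apply Lemma \ref{lem:key}. The inserted point $q$ lies in one of the gaps $(Y_{i-1},Y_i)$ with $i\leq k$. Apply Lemma \ref{lem:split} to the length $y_i$ of that gap. Then rename the i.i.d.\ variables
$$y_1,\ldots,y_{i-1},y',y'',y_{i+1},\ldots,y_{k+1}\qquad\text{as}\qquad y_1,\ldots,y_{k+1},z .$$
This does not affect $\psi$, and we obtain
\begin{align}
I_1={}&\frac1\mu\,\EE\big[\ind\{\rho_{k+1}(Y)\leq k\}\,\psi'(S,T_{k+1}(Y)+z)\big]\nonumber\\
&+\frac\alpha\mu\,\EE\sum_{i=1}^k\int_0^R\ind\{\rho_{k+1}(p^{i,g})=i\}\,\psi'\big(T_{\leq k}(p^{i,g}),t^{i,g}+z\big)\,dg .\label{eq:I1}
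\end{align}

To evaluate $I_2$, apply Lemma \ref{lem:split} to $y_{k+1}$ and rename $y',y''$ as $y_{k+1},z$. In the repair term substitute $t=c+R-g$. This gives
\begin{equation}\label{eq:I2}
I_2=\frac1\mu\,\EE\big[\ind\{Y_{k+1}+h<c\}\,\psi'(S,c+z)\big]+\frac\alpha\mu\,\EE\int_{t_-}^{t_+}\psi'(S,t+z)\,dt,
\end{equation}
where
$$t_-=\max\{c,\,Y_{k+1}+h+R\},\qquad t_+=\max\{c,\,Y_{k+1}+h\}+R .$$
The first terms of (\ref{eq:I1}) and (\ref{eq:I2}) are equal, since $T_{k+1}(Y)=\max\{c,Y_{k+1}+h\}$. Only the repair terms remain.

\subsubsection{The sign of the repair term}

Let $i$ run from $k$ down to 1, and for each $i$ let $g$ run from 0 to $R$. Since $p^{i,R}=p^{i-1,0}$, the vector $p^{i,g}$ moves continuously from $(Y_1,\ldots,Y_k,Y_{k+1}+R)$ to $(Y_1+R,\ldots,Y_{k+1}+R)$. Along the way $t^{i,g}$ increases continuously from $t_-$ to $t_+$. By (\ref{eq:path}), for each $i$,
$$\frac{\partial t^{i,g}}{\partial g}=\ind\{\rho_{k+1}(p^{i,g})=i\}$$
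except for at most one $g$. Making this change of variables in (\ref{eq:I2}), we arrive at the identity
\begin{equation}\label{eq:delta}
\Delta_k=\frac\alpha\mu\,\EE\sum_{i=1}^k\int_0^R\Big[\psi'\big(T_{\leq k}(p^{i,g}),t^{i,g}+z\big)-\psi'\big(S,t^{i,g}+z\big)\Big]\frac{\partial t^{i,g}}{\partial g}\,dg .
\end{equation}
We have $p^{i,g}\geq Y$, and hence $T_{\leq k}(p^{i,g})\geq S$. By (\ref{eq:mono}) the integrand is nonnegative. So $\Delta_k\geq0$, and the inequality of Proposition \ref{prop:sm} follows.

\subsubsection{Strict inequality}

Let $\Psi(s)=-\max_j(\tau_j+s_j)$, which is supermodular. Choose $k$ with $\tau_1=\cdots=\tau_k>\tau_{k+1}$, and put $\delta=\tau_k-\tau_{k+1}$. Choose $\varepsilon>0$ with $8\varepsilon<\delta$ and $\PP(R>8\varepsilon)>0$. Consider the event
$$R>8\varepsilon,\qquad \delta-4\varepsilon<z<\delta-2\varepsilon,\qquad Y_n+\sum_{a\leq m,\,j\leq n}x_{a,j}<\varepsilon,\qquad y_{k+1}<x_{1,k}.$$
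It has positive probability, because a completion time has density at least $\mu e^{-(\mu+\alpha)u}$ at each $u>0$.

On this event $c\geq Y_k+x_{1,k}+h>Y_{k+1}+h$, so $t_+>t_-$. For increasing $s$ and $t\geq H_n$ we have
$$\psi'(s,t)=-\ind\{t+\theta\geq\delta+s_k\},\qquad \theta=\max_{j>k}\{\tau_j-\tau_{k+1}+Y_j-Y_{k+1}\}\in[0,\varepsilon).$$
Whenever $\rho_{k+1}(p^{i,g})=i\leq k$, we also have
$$t^{i,g}>8\varepsilon,\qquad U_k<\varepsilon,\qquad T_k(p^{i,g})>t^{i,g}-\varepsilon .$$
The first derivative in (\ref{eq:delta}) is then 0 and the second is $-1$. On our event the sum in (\ref{eq:delta}) thus equals $t_+-t_->0$, and so $\Delta_k>0$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

The two lines to be compared begin with the same $r$ servers. The output of these servers is an arrival process independent of the remaining ones, and it is strictly increasing if $r\geq1$. So for the statements on $D_n$ it suffices to treat $r=0$. By conditioning, we first take the $A_j$ to be deterministic.

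\subsubsection{An ordinary server with the completion times}

Replace the unreliable server by an ordinary one with service times $y_j$. According as it is first or last, customer $n$ leaves at
\begin{align*}
\tilde D_n^{(0)}&=\max_{i\leq j\leq n}\{A_i+y_i+\cdots+y_j+H(j,n)\},\\
\tilde D_n^{(m)}&=\max_{i\leq j\leq n}\{A_i+H(i,j)+y_j+\cdots+y_n\}.
\end{align*}
Reverse the numbering of the $n$ customers and of the $m$ reliable servers, and put $\tau_j=A_{n+1-j}$. The two expressions become
$$\tilde D_n^{(0)}=\max_{j\leq n}\{\tau_j+W_j\},\qquad \tilde D_n^{(m)}=\max_{j\leq n}\{\tau_j+U_j\},$$
where $U$ and $W$ are both built with the rates $\nu_m,\ldots,\nu_1$.

Let $\chi$ be nondecreasing and Lipschitz, and let $M(s)=\chi(\max_j(\tau_j+s_j))$. Then $M(s\vee s')=\max\{M(s),M(s')\}$ and $M(s\wedge s')\leq\min\{M(s),M(s')\}$. So $-M$ is supermodular, and Proposition \ref{prop:sm} gives
\begin{equation}\label{eq:tilde}
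\tilde D_n^{(m)}\st\tilde D_n^{(0)},\qquad\text{with different laws if }A_1<A_n .
\end{equation}

\subsubsection{Breakdowns of an idle server}

The unreliable server can also be $Down$ when a customer finds it idle. We handle this with a sample-path decomposition of the kind used by Doshi \cite{Dos} for queues with vacations.

Call the server \emph{off duty} at times that belong to no completion time. It is $Up$ at both ends of each completion time, and its $Up$ periods are memoryless. We may therefore construct it from the i.i.d.\ completion times $y_j$ and an independent stationary status process $\sigma$, whose clock runs only off duty. Let $\Gamma(u)$ be the first time at or after $u$ at which $\sigma$ is $Up$, and let $V(u)=\Gamma(u)-u$. The law of $V(u)$ does not depend on $u$.

Suppose that customers reach this server at times $B_1\leq B_2\leq\ldots$. Let $O_j$ be the reading of the off-duty clock when customer $j$ starts service. Then $O_0=0$ and
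$$O_j=\Gamma\big(\max\{O_{j-1},\,B_j-Y_{j-1}\}\big).$$
The function $\Gamma$ is nondecreasing and $\Gamma\circ\Gamma=\Gamma$. By induction, $O_j=\Gamma(L_j)$ with $L_j=\max_{i\leq j}\{B_i-Y_{i-1}\}$. Customer $j$ therefore leaves the server at time
\begin{equation}\label{eq:doshi}
O_j+Y_j=\max_{i\leq j}\{B_i+y_i+\cdots+y_j\}+V(L_j).
\end{equation}
The first term on the right is the departure time from the ordinary server.

If the unreliable server is last, (\ref{eq:doshi}) gives $D_n^{(m)}=\tilde D_n^{(m)}+V(L_n)$. If it is first, let $j^*$ be a value of $j$ attaining the maximum that defines $\tilde D_n^{(0)}$. Then (\ref{eq:path}) and (\ref{eq:doshi}) give $D_n^{(0)}\geq\tilde D_n^{(0)}+V(L_{j^*})$. In both cases $V$ is evaluated at a function of $(x,y)$, and $\sigma$ is independent of $(x,y)$. So the added term is independent of $(x,y)$ and has the law of $V(0)$. With (\ref{eq:tilde}) we obtain
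\begin{equation}\label{eq:chain}
D_n^{(m)}\overset{d}{=}\tilde D_n^{(m)}+V(0)\ \st\ \tilde D_n^{(0)}+V(0)\ \st\ D_n^{(0)} .
\end{equation}

Averaging over the arrivals proves the inequality for $D_n$, and hence proves it for every $r$. At least $n$ customers have left by time $t$ exactly when $D_n\leq t$. Applying the inequality for $D_n$ conditionally on the external arrivals thus gives the one for $N(t)$.

\subsubsection{The cases of equality}

If $A_1<A_n$, then (\ref{eq:tilde}) and (\ref{eq:chain}) give $\EE e^{-D_n^{(m)}}>\EE e^{-D_n^{(0)}}$. For random arrivals this remains true provided $\PP(A_1<A_n)>0$.

Now let $A_1=A_n$, which includes the case $n=1$. With the unreliable server first, $L_j=A_1$ for all $j\leq n$, so the last inequality in (\ref{eq:chain}) is an equality in law. Any function of one coordinate is supermodular, and so is its negative. Hence $U_n\overset d=W_n$ by Proposition \ref{prop:sm}, and the middle inequality is also an equality in law. Together with the reduction to $r=0$, this gives the stated criterion. \qed

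\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Each line is an ergodic Markov chain under the stated condition (Loynes \cite{Loy}). Letting $t\to\infty$ in Proposition \ref{prop:main} gives $N^{(m)}\st N^{(r)}$. Now let $r=m$ and apply Burke's theorem \cite{Bur}. In equilibrium the reliable queue lengths at time $t$ are independent and geometric. They are also independent of the earlier departures from server $m$, which form a Poisson process with rate $\lambda$. The last queue at time $t$ is determined by those departures and by its own server. It is therefore independent of the others and has the law of $X_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logconvex}]
Both sides of (\ref{eq:tilde}) are continuous functions of $y_1,\ldots,y_n$, and $\st$ is preserved by weak limits. It thus suffices to show that a law with log-convex density $f$ lies in the weak closure of the laws (\ref{eq:completion}). General $r$ and the population are then handled as before.

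Such an $f$ is nonincreasing. For $\varepsilon>0$ the sequence $u_j=f((j+1)\varepsilon)/f(\varepsilon)$ is positive, log-convex and summable, with $u_0=1$. Kaluza's theorem \cite{Kal} states that a positive log-convex sequence with $u_0=1$ satisfies
$$\sum_{j\geq0}u_j\xi^j=\Big(1-\sum_{j\geq1}v_j\xi^j\Big)^{-1}\qquad\text{with all }v_j\geq0 .$$
Summability gives $v=\sum_jv_j\in(0,1)$. The law with mass $(1-v)u_j$ at $j\varepsilon$ therefore has transform
$$\Big(1+\frac{v}{1-v}\,\big(1-\EE e^{-sR}\big)\Big)^{-1},\qquad\text{where }\PP(R=j\varepsilon)=v_j/v .$$
This is a limit of transforms (\ref{eq:completion}): take $\alpha=\mu v/(1-v)$, truncate $R$ at $\mu$, and let $\mu\to\infty$. As $\varepsilon\to0$ these lattice laws converge to the law with density $f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bowl}]
We use the reversibility of saturated lines (compare Muth \cite{Mut}). Let $C_a$ be the point process of potential service completions at the $a$th server, $1\leq a\leq m+2$. It is Poisson for a reliable server, and Poisson during the $Up$ periods for an unreliable one. By the reflection formula for each queue, the line is cleared by time $t$ exactly when
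$$\min_{0=u_0\leq u_1\leq\cdots\leq u_{m+2}=t}\ \sum_{a=1}^{m+2}C_a(u_{a-1},u_a]\ \geq\ n .$$
The $C_a$ are independent, and the law of each is invariant under $u\mapsto t-u$. So reversing the line does not change the law of the clearing time.

Start from any arrangement. Apply Proposition \ref{prop:main} to the part of the line that begins with the later unreliable server, and move that server to the end. Reverse the line, and do the same with the other unreliable server. No step increases the clearing time in the stochastic order, and both unreliable servers are now at the ends. By reversal and Weber's theorem, all such arrangements give the same law.
\end{proof}

\end{document}
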